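\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Aggregate Stability of Leaderless Resource
Consumption Networks without an Invariance Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Ruf, Hale,
Manzoor and Muhammad for a network of agents harvesting a renewable
resource. If the network is leaderless and a weighted mean of the
agents' scarcity thresholds is positive, then the resource level and
the total consumption have an equilibrium that is globally
asymptotically stable among states with a positive resource level. The
original proof combines a weak Lyapunov function with LaSalle's
invariance principle. We apply a classical device, the addition of two
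energies, to obtain a function that a two-line calculation shows to be
strictly decreasing away from the equilibrium. No invariance argument
is then needed. The original upper bound on the thresholds is also
removed, and the same calculation gives an explicit exponential rate
of convergence that depends on the initial state.
\end{abstract}

\section{Introduction}
When a community adjusts its harvest in response to a shared resource,
a first question is whether the resource settles to a steady level.
Manzoor, Rovenskaya and Muhammad \cite{manzoor2016} introduced a model
in which this question can be answered. A logistic resource is consumed
by agents who compare its level with their own scarcity thresholds, and
their consumption with that of their neighbors.

Ruf, Hale, Manzoor and Muhammad \cite{ruf} studied this model on
leaderless networks, where each agent exerts as much influence as it
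receives. Their main result \cite[Theorem~1]{ruf} is that the system
formed by the resource and the total consumption is globally
asymptotically stable, provided every threshold lies strictly between
zero and twice the carrying capacity. The derivative of their Lyapunov
function vanishes on a whole line, so they finish by examining the
motion on that line and applying LaSalle's invariance principle. We
know of no simpler proof of this theorem in the literature. The later
paper \cite{hale} treats individual consumption under different
hypotheses, including strong connectivity, which do not cover all
leaderless networks.

The invariance principle is unnecessary when the Lyapunov function is
strict, that is, when its derivative is negative away from the
equilibrium. General constructions of strict functions are given in
\cite{mazenc}. The one used here is to add two weak functions whose
derivatives vanish on different sets. This idea is not ours. It is
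classical for Li\'enard equations, of which the aggregate system is an
instance; we recall it from Burton's treatment of those equations
\cite{burton}. Sums of weak functions are also used by Karafyllis and
Krstic \cite{karafyllis} for a fluid model and by Krstic \cite{krstic}
for predator--prey systems.

This paper applies the idea to leaderless networks with a positive
weighted mean threshold. The aggregation and the final coordinates are
those of \cite{manzoor2017,ruf}, and are derived again below. Once the
squared growth rate of the resource is included in the Lyapunov
function, the theorem of \cite{ruf} follows from a single identity. The
only stability result quoted is Lyapunov's direct theorem.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:main}
contains the whole proof. Section~\ref{sec:disc} compares it with the
original and draws some consequences. Section~\ref{sec:conc} concludes.

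\section{System Dynamics}\label{sec:model}
This section states the model in the non-dimensional form used in
\cite{ruf}.

\subsection{The Socio-Ecological System}
Let $x>0$ be the resource level as a fraction of the carrying capacity,
and let $y_i\in\mathbb{R}$ be the consumption effort of agent
$i\in\{1,\dots,n\}$. They evolve by
\begin{align}
\dot x&=x\Big(1-x-\sum_{i=1}^n y_i\Big),\label{eq:x}\\
\dot y_i&=k_i(x-\rho_i)+\sum_{j=1}^n c_{ij}(y_j-y_i).\label{eq:y}
\end{align}
Here $\rho_i\in\mathbb{R}$ is the scarcity threshold of agent $i$,
$k_i>0$ is the strength of its response to the resource, and
$c_{ij}\ge0$ is the influence of $j$ on $i$. In the notation of
\cite{ruf}, $k_i=b_i(1-\nu_i)$ and $c_{ij}=b_i\nu_i\omega_{ij}$. Since
$x$ is a factor of the right side of Eq.~\eqref{eq:x}, it stays
positive.

\subsection{Influence and Thresholds}
Agent $i$ receives total influence $\sum_j c_{ij}$ and exerts total
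influence $\sum_j c_{ji}$. The total response and the weighted mean
threshold of the population are
\begin{equation*}
K=\sum_{i=1}^n k_i>0,\qquad \rho=\frac1K\sum_{i=1}^n k_i\rho_i .
\end{equation*}

\section{Global Asymptotic Stability of the Aggregate System}
\label{sec:main}
We state the two assumptions, sum the dynamics over the agents, and
prove stability.

\subsection{Assumptions}
\begin{assumption}\label{as:lead}
The network is leaderless: $\sum_j c_{ij}=\sum_j c_{ji}$ for every
$i$. \hfill$\triangle$
\end{assumption}

\begin{assumption}\label{as:rho}
The mean threshold satisfies $\rho>0$. \hfill$\triangle$
\end{assumption}

Assumption~\ref{as:lead} is the first assumption of \cite{ruf}. The
second assumption there, that $\rho_i\in(0,2)$ for all $i$, implies
Assumption~\ref{as:rho}.

\subsection{Dynamics}
Let $u=\sum_i y_i$. By Assumption~\ref{as:lead},
\begin{equation*}
\sum_{i,j}c_{ij}(y_j-y_i)=\sum_i y_i\sum_j(c_{ji}-c_{ij})=0,
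\end{equation*}
so summing Eq.~\eqref{eq:y} gives $\dot u=K(x-\rho)$. The variables
$v=\log(x/\rho)$ and $w=u-(1-\rho)$ therefore satisfy
\begin{equation}\label{eq:main}
\dot v=\rho-x-w,\quad \dot w=K(x-\rho),\quad x=\rho e^v .
\end{equation}
This is a smooth system on $\mathbb{R}^2$ with an equilibrium at the
origin. It is exactly the system of \cite[Theorem~1]{ruf}, in the same
coordinates; the constants there are $e^{z_0}=\rho$ and
$K_1+K_2=K\rho$.

\subsection{Global Stability}
We use Lyapunov's direct theorem in its global form
\cite[Theorem~4.2]{khalil}. An equilibrium at the origin of a locally
Lipschitz system on $\mathbb{R}^d$ is globally asymptotically stable if
there is a radially unbounded $C^1$ function $V$ with $V(0)=0$, and
with $V>0$ and $\dot V<0$ at every other point.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lead} and \ref{as:rho} hold. Then
$(v,w)=(0,0)$, which corresponds to $(x,u)=(\rho,1-\rho)$, is a
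globally asymptotically stable equilibrium of Eq.~\eqref{eq:main}.
\end{theorem}

\begin{proof}
Write $g=\rho-x-w$ for the growth rate $\dot v=\dot x/x$, and let
\begin{equation*}
V(v,w)=\tfrac12w^2+\tfrac12g^2+2K\rho\,(e^v-1-v).
\end{equation*}
Since $e^v-1-v$ is positive for $v\ne0$ and tends to infinity with
$|v|$, the function $V$ is positive definite and radially unbounded.
Its last term has time derivative $2K(x-\rho)g=2g\dot w$, and
$\dot g=-xg-\dot w$. Hence
\begin{align}
\dot V&=w\dot w-g(xg+\dot w)+2g\dot w\notag\\
&=(w+g)\dot w-xg^2=-K(x-\rho)^2-xg^2.\label{eq:id}
\end{align}
This is negative unless $x=\rho$ and $g=0$, that is, unless $v=w=0$.
Lyapunov's theorem applies.
\end{proof}

\section{Discussion}\label{sec:disc}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Comparison with the Original Proof}
Eliminating $w$ from Eq.~\eqref{eq:main} gives the Li\'enard equation
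$\ddot v+\rho e^v\dot v+G'(v)=0$, where $G(v)=K\rho(e^v-1-v)$ is
Volterra's function from population dynamics \cite{volterra}. Its two
standard energies satisfy
\begin{align*}
\tfrac{d}{dt}\big(\tfrac12w^2+G\big)&=-K(x-\rho)^2,\\
\tfrac{d}{dt}\big(\tfrac12g^2+G\big)&=-xg^2 .
\end{align*}
The first is a constant multiple of the function used in \cite{ruf}.
Its derivative vanishes when total consumption is momentarily at rest.
The derivative of the second vanishes when the resource is momentarily
at rest. The derivative of their sum $V$ vanishes only when both are at
rest, which is to say at the equilibrium.

One extra square thus replaces both LaSalle's principle, with the
theory of limit sets behind it, and the search for invariant subsets of
$\{\dot V=0\}$. This is the change of method. The other savings come
from working with the mean threshold $\rho$. The intermediate system
and the equilibrium lemma of \cite{ruf} are no longer needed, nor is
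the estimate $|K_2|<K_1$, which was the only use of the bound
$\rho_i<2$.

\subsection{Rate of Convergence}
Because Eq.~\eqref{eq:id} controls both variables, it also bounds the
speed of convergence.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:lead} and \ref{as:rho} hold. For a solution of
Eq.~\eqref{eq:main}, let $V_0$ be the initial value of $V$ and set
\begin{equation*}
m=\rho\exp\Big(-1-\frac{V_0}{2K\rho}\Big),\qquad
\lambda=\Big(\frac1K+\frac2m\Big)^{-1}.
\end{equation*}
Then the solution exists for all $t\ge0$, with $x(t)\ge m$ and
$V(v(t),w(t))\le V_0e^{-\lambda t}$.
\end{corollary}

\begin{proof}
By Eq.~\eqref{eq:id} the solution stays in the compact set
$\{V\le V_0\}$, so it exists for all $t\ge0$. On that set
$2K\rho(-1-v)\le V_0$, which says that $x\ge m$.

From $w=-g-(x-\rho)$ we get $\frac12w^2\le g^2+(x-\rho)^2$. From
$-v\le e^{-v}-1$ we get
\begin{equation*}
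\rho(e^v-1-v)\le\rho(e^v+e^{-v}-2)=(x-\rho)^2/x .
\end{equation*}
Therefore
\begin{align*}
V&\le\tfrac32g^2+\Big(1+\frac{2K}{x}\Big)(x-\rho)^2\\
&\le\Big(\frac1K+\frac2x\Big)\big(xg^2+K(x-\rho)^2\big)
\le-\frac{\dot V}{\lambda},
\end{align*}
and so $e^{\lambda t}V$ is nonincreasing.
\end{proof}

The sets $\{V\le\varepsilon\}$ are compact neighborhoods of the origin
that shrink to it as $\varepsilon\downarrow0$. The decay estimate in
Corollary~\ref{cor:rate} therefore implies both stability and global
convergence. Its proof used no stability theorem, so even the appeal to
Lyapunov's theorem can be replaced by these few inequalities.

\subsection{Scope of the Theorem}
Assumption~\ref{as:rho} cannot be weakened. If a leaderless network has
$\rho\le0$, then $\dot u=K(x-\rho)>0$ whenever $x>0$, and there is no
equilibrium with a positive resource level.

Like \cite[Theorem~1]{ruf}, Theorem~\ref{thm:main} concerns total
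consumption. Neither set of hypotheses forces the individual efforts to
converge. Suppose a leaderless network consists of two groups with no
ties between them and with different weighted mean thresholds. Let one
group $S$ have total response $K_S$ and mean threshold $\rho_S$.
Summing Eq.~\eqref{eq:y} over $S$ shows that the total effort of $S$
has derivative $K_S(x-\rho_S)$. This tends to $K_S(\rho-\rho_S)\ne0$,
so that effort is unbounded.

\section{Conclusion}\label{sec:conc}
For a leaderless network with a positive weighted mean threshold,
global asymptotic stability of the aggregate system on $x>0$ follows
from the single identity in Eq.~\eqref{eq:id}. This proves the theorem
of Ruf, Hale, Manzoor and Muhammad in full, without an invariance
principle and without an upper bound on the thresholds.

\end{document}
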